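\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HR}{H\"usler--Reiss}

\begin{document}
\title{Clipped moment estimators of the \HR{} variogram under weak and strong tail dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clipped moment estimators of the \HR{} variogram were introduced by Hu and Segers to cope with weak tail dependence, but their limit theory concerns a fixed model and a fixed clipping level. We let the variogram entries tend to zero or to infinity, and we let the clipping level range over all admissible values. When the pre-asymptotic bias is negligible, the estimator of an entry is asymptotically normal if and only if an explicit effective sample size diverges. The normal approximation also holds jointly in growing dimension. We then determine how the minimax rate under a second-order condition depends on the tail dependence coefficient, and show that the clipped estimators attain this rate up to the point where consistent estimation becomes impossible. The empirical variogram is inconsistent on part of this range. Finally, we show that under the customary second-order condition the usual restriction on the threshold needs a logarithmic correction, whose exact power we find.
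\end{abstract}

\section{Introduction}

Among many variables observed together, some pairs have nearly simultaneous extremes and others are hardly ever large at the same time. The model of \citet{HR89} describes both situations through a variogram matrix $\bm\Gamma=(\gamma_{ij})$, in which small entries stand for strong dependence and large entries for weak dependence. It is a standard model for spatial extremes and for extremal graphical models \citep{EH20}. In large problems its entries cannot be expected to stay in a compact subset of $(0,\infty)$. For a power variogram at $d$ sites in the plane, for instance, the ratio of the largest to the smallest off-diagonal entry necessarily diverges with $d$.

The matrix $\bm\Gamma$ can be estimated by M-estimators \citep{EKS12}, by the empirical variogram \citep{EV22} or by its directional versions \citep{HRSE26}. \citet{HS26} observed that the empirical variogram is strongly biased for weakly dependent pairs. They proposed to match the first or second moment of the standardized observations clipped from below at a level $-c$. Their main result, Theorem~4.8, states that these estimators are asymptotically normal when $d$, $\bm\Gamma$ and $c$ are fixed. Its proof rests on weighted approximations of the kind developed by \citet{EDL06}. Since $\bm\Gamma$ is fixed, the theorem cannot say how weak the dependence may be, and the evidence that clipping helps is numerical.

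Several results are close to this question. \citet{ELV21} prove concentration bounds for the empirical variogram. \citet{BCEV26} linearize empirical tail dependence functions on bounded sets, uniformly over many margins, and deduce high-dimensional central limit theorems. We borrow their two-step strategy. Their bounds, however, are on an absolute scale, and for the \HR{} model the constants depend on $\min_{i\ne j}\gamma_{ij}$. With $k$ exceedances and tail dependence coefficient $\chi$, their remainder bound exceeds the standard error of the empirical coefficient once $\chi\le k^{-1/2}$. \citet{LEV21} use the expected number of joint exceedances as the effective sample size for a fixed, possibly asymptotically independent, distribution. Optimal rates for the stable tail dependence function, without regard to the size of $\chi$, go back to \citet{DH98}.

We determine the exact range of $(\gamma_{ij},c,k)$ in which the clipped estimators are asymptotically normal, given that the pre-asymptotic bias is negligible. For the first-order estimator and bounded $c$, the necessary and sufficient condition is
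\begin{equation}\label{eq:range}
\frac{k^{2/3}\gamma_{ij}}{(\log k)^{4/3}}\to\infty
\qquad\text{and}\qquad
8\log k-4\log\log k-\gamma_{ij}\to\infty .
\end{equation}
The second requirement says that $k\chi\to\infty$. We also prove that clipping is rate optimal in the regime for which it was designed. Under a second-order condition with exponent $\xi$, the local minimax rate for $\gamma_{ij}>1$ from $n$ observations is $1\wedge(n\chi^{1+1/\xi})^{-\xi/(2\xi+1)}$. Every fixed clipping level attains this rate whenever it tends to zero.

Section~\ref{sec:back} recalls the model and the estimators. The limit theorem is in Section~\ref{sec:clt}, the optimality results are in Section~\ref{sec:opt}, and Section~\ref{sec:conc} contains some remarks. The proofs are collected in Appendix~\ref{sec:app}.

\paragraph{Notation.}
We write $x_+=x\vee0$ and $x_-=(-x)\vee0$. The standard normal density and distribution function are $\phi$ and $\Phi$. The integral of $f$ with respect to a measure $\Lambda$ is $\Lambda f$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The relation $A\lesssim B$ means that $A$ is at most a constant times $B$, and $A\asymp B$ means $A\lesssim B\lesssim A$. These constants are absolute unless stated otherwise.

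\section{Background}\label{sec:back}

\subsection{The \HR{} tail copula}

For $\gamma\in(0,\infty)$ and $s\in\mathbb R$, put $\sigma=\sqrt\gamma$ and
\[
a(s)=\Phi(-s/\sigma-\sigma/2),\qquad b(s)=\Phi(s/\sigma-\sigma/2).
\]
The bivariate \HR{} tail copula is
\[
R(x,y)=R(x,y;\gamma)=x\,a(\log(x/y))+y\,b(\log(x/y)),\qquad x,y>0 .
\]
It is the distribution function of a symmetric measure $\Lambda$ on $(0,\infty)^2$ with Lebesgue margins and density
\begin{equation}\label{eq:dens}
\pi_\gamma(x,y)=\frac{b'(\log(x/y))}{x}
=\frac{1}{\sqrt{2\pi\gamma xy}}\exp\Big\{-\frac\gamma8-\frac{\log^2(x/y)}{2\gamma}\Big\}.
\end{equation}
Direct differentiation gives $\e^sa'(s)+b'(s)=0$ and $\partial R/\partial\gamma=-xy\,\pi_\gamma/2$. We write $G(s)=R(\e^s,1)=\e^sa(s)+b(s)$. The tail dependence coefficient is $\chi(\gamma)=G(0)=2\Phi(-\sigma/2)$, and $\chi(\gamma)\asymp\gamma^{-1/2}\e^{-\gamma/8}$ for $\gamma\ge1$.

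Let $\bm X_1,\dots,\bm X_n$ be independent copies of a $d$-variate vector $\bm X$ with continuous margins $F_1,\dots,F_d$. Put $U_{ti}=1-F_i(X_{ti})$, and let $C_{ij}$ be the distribution function of $(U_{ti},U_{tj})$. For $\xi,K>0$ and $\theta\in[0,1]$, let $\mathcal C(\gamma;\xi,\theta,K)$ be the class of copulas $C$ such that
\begin{equation}\label{eq:so}
|C(u,v)-R(u,v;\gamma)|\le K(u\wedge v)^\theta(u\vee v)^{1+\xi-\theta},\qquad u,v\in(0,1].
\end{equation}
The class shrinks as $\theta$ grows. The case $\theta=0$ is the customary second-order condition, and is the copula form of Assumption~4.5 in \citet{HS26}. If $\bm X$ is max-stable \HR{}, then $C_{ij}\in\mathcal C(\gamma_{ij};1,1,1)$ whatever the value of $\gamma_{ij}$; see Lemma~\ref{lem:cop}.

\subsection{Clipped moment estimators}

Let $1\le k<n$ and $q=k/n$, and let $r_{ti}$ be the rank of $U_{ti}$ among $U_{1i},\dots,U_{ni}$. Fix $\ell\in\{1,2\}$. For $c\ge0$ put $w(s)=\ell(c-s)^{\ell-1}$. The empirical and model moments of \citet{HS26} can be written as
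\[
\hat e_{ij}=\frac1k\sum_{t=1}^n\Big(c+\log\frac{k+q}{r_{ti}}\Big)_+^\ell\I\{r_{tj}\le k\},
\qquad
e(\gamma)=\int_{-\infty}^cG(s)w(s)\dd s .
\]
With $z=c/\sigma-\sigma/2$, one has
\begin{equation}\label{eq:eprime}
e'(\gamma)=-\tfrac12\Phi(z)\quad(\ell=1),\qquad
e'(\gamma)=-\sigma\{z\Phi(z)+\phi(z)\}\quad(\ell=2).
\end{equation}
Thus $e$ decreases strictly, from $e(0+)$ to $0$. The estimator $\hat\gamma_{ij}$ solves
\[
e(\hat\gamma_{ij})=\bar e_{ij}:=(\hat e_{ij}+\hat e_{ji})/2 .
\]
We set $\hat\gamma_{ij}=0$ if $\bar e_{ij}\ge e(0+)$, and $\hat\gamma_{ij}=\infty$ if $\bar e_{ij}=0$.

For $d=2$, the empirical variogram $\hat\gamma^{\rm EMP}$ is the average over $j\in\{1,2\}$ of the sample variances of $\{\log(r_{t1}/r_{t2}):r_{tj}\le k\}$.

\section{Asymptotic normality}\label{sec:clt}

We first identify the scale of the estimation error. Define
\begin{gather*}
f_s(x,y)=\I\{x\le\e^s,y\le1\}-a(s)\I\{x\le\e^s\}-b(s)\I\{y\le1\},\\
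\psi=\int_{-\infty}^cf_s\,w(s)\dd s,\qquad
\Psi(x,y)=\frac{\psi(x,y)+\psi(y,x)}2,\qquad
\tau^2=\Lambda\Psi^2,\qquad \varsigma=\frac{\tau}{|e'(\gamma)|}.
\end{gather*}
These are known functions of $(\gamma,c,\ell)$, and a subscript $ij$ indicates evaluation at $\gamma=\gamma_{ij}$. The orders of $\tau$ and $\varsigma$ are expressed through
\begin{equation}\label{eq:scales}
\beta=\Phi(z),\qquad\lambda=\sigma\wedge1,\qquad h=\frac{\sigma}{1+z_-},\qquad\omega=(\sigma z_++h)^{\ell-1}.
\end{equation}

\begin{lemma}[Order of the asymptotic variance]\label{lem:size}
Uniformly in $\gamma>0$ and $c\ge0$,
\[
|e'(\gamma)|\asymp\omega\beta,\qquad\tau\asymp\omega h\sqrt{\beta\lambda},\qquad\varsigma\asymp h\sqrt{\lambda/\beta}.
\]
\end{lemma}

In particular $\varsigma\asymp\gamma^{3/4}$ for $\gamma\le1$, while $\varsigma$ is of order $\chi(\gamma)^{-1/2}$ for $\gamma>1$ and bounded $c$. We work with triangular arrays.

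\begin{assumption}\label{as:array}
The dimension $d\ge2$, the law of $\bm X$, the parameters $\gamma_{ij}=\gamma_{ji}\in(0,\infty)$ and the level $c$ may depend on $n$. As $n\to\infty$, we have $k\to\infty$, $k/n\to0$ and $0\le c\le\log(n/k)$.
\end{assumption}

The upper bound on $c$ is the level at which no observation is clipped any more. The data are linked to the parameters by a weighted distance. For $\eta\in(0,1]$, let $\varpi(x)=x^{-\eta}$ for $x\le2$ and $\varpi(x)=a(\log x)$ for $x>2$. Put $p=3+2\log d$ and
\begin{align*}
\alpha_{ij}&=\sup_{0<x,y\le(2\e^c)\wedge(1/q)}\varpi_{ij}(x\wedge y)\,\big|q^{-1}C_{ij}(qx,qy)-R(x,y;\gamma_{ij})\big|,\\
B_{ij}&=\frac{(c+1/\eta)^\ell\,\{k\alpha_{ij}+p^3(k\alpha_{ij})^{1/p}\}}{\sqrt k\,\tau_{ij}} .
\end{align*}
Up to a constant, $B_{ij}$ bounds the ratio of the pre-asymptotic bias to the standard error.

\begin{assumption}\label{as:bias}
For some sequence $\eta=\eta_n\in(0,1]$, we have $\sqrt p\,\max_{i<j}B_{ij}\to0$.
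\end{assumption}

This assumption is verified under \eqref{eq:so} in Corollary~\ref{cor:fixed} and Theorem~\ref{thm:minimax}. The \emph{effective sample size} of the pair $(i,j)$ is $m_{ij}=m(\gamma_{ij})$, where
\begin{equation}\label{eq:m}
m(\gamma)=
\begin{cases}
k\,\Phi\Big(\dfrac{c-\gamma/2}{\sqrt\gamma}\Big),&\gamma>1,\\[3mm]
\dfrac{k\gamma^{3/2}}{(\log k)^2}\Big(\dfrac{c+\sqrt\gamma}{c+\log k}\Big)^{2\ell-2},&\gamma\le1 .
\end{cases}
\end{equation}
The first step is a linearization of the empirical moments on their own scale. Put
\[
\zeta_{t,ij}=\frac{\Psi_{ij}(U_{ti}/q,U_{tj}/q)}{\sqrt k\,\tau_{ij}},\qquad
S_{ij}=\sum_{t=1}^n(\zeta_{t,ij}-\E\zeta_{t,ij}),\qquad
T_{ij}=\frac{\sqrt k(\hat\gamma_{ij}-\gamma_{ij})}{\varsigma_{ij}} .
\]

\begin{proposition}\label{prop:lin}
If Assumption~\ref{as:array} holds and $\min_{i<j}m_{ij}/p^7\to\infty$, then
\[
\max_{i<j}\Big|\frac{\sqrt k\{\bar e_{ij}-e(\gamma_{ij})\}}{\tau_{ij}}-S_{ij}\Big|
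=o_\pr(p^{-1/2})+O_\pr\big(\max_{i<j}B_{ij}\big).
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:array} and~\ref{as:bias} hold.
\begin{enumerate}
\item[(i)] Let $d$ be fixed. For each pair $i<j$,
\[
T_{ij}\overset{d}\to\mathcal N(0,1)\quad\text{if and only if}\quad m_{ij}\to\infty .
\]
\item[(ii)] Let $d$ be arbitrary, and let $\bm Z$ be a centered Gaussian vector whose covariance matrix is the correlation matrix of $(S_{ij})_{i<j}$. If $\min_{i<j}m_{ij}/(\log d)^7\to\infty$, then
\[
\sup_A\big|\pr\{(T_{ij})_{i<j}\in A\}-\pr(\bm Z\in A)\big|\to0,
\]
where the supremum is over all hyperrectangles.
\end{enumerate}
\end{theorem}

For $\ell=1$ and bounded $c$, the condition $m_{ij}\to\infty$ is \eqref{eq:range}. The two boundaries have different causes. If $\gamma_{ij}$ is too large, then with non-vanishing probability no observation contributes to $\bar e_{ij}$. If it is too small, the discreteness of the ranks shifts the estimator upwards by an amount that is not negligible against its standard error. Both effects occur even when $\alpha_{ij}=0$.

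Since $\varsigma$ is a known function, part (ii) yields simultaneous confidence sets $\{\gamma:\sqrt k|\hat\gamma_{ij}-\gamma|\le u\,\varsigma(\gamma)\}$, with $u$ the Bonferroni normal quantile. They have asymptotically at least the nominal coverage, even if very weak and very strong pairs are present together.

For a fixed distribution, the theorem specializes as follows.

\begin{corollary}\label{cor:fixed}
Suppose that Assumption~\ref{as:array} holds, that the law of $\bm X$ is fixed and lies in the domain of attraction of a \HR{} distribution, and that $C_{ij}\in\mathcal C(\gamma_{ij};\xi,\theta,K)$ for all $i<j$. The Gaussian approximation of Theorem~\ref{thm:main}(ii) holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\theta>0$, $c$ is bounded and $\sqrt k\,q^\xi\to0$;
\item[(b)] $\theta=0$, $c$ is bounded and $\sqrt k\,q^\xi(\log n)^{\ell/2}\to0$;
\item[(c)] $\theta=0$, $c\in[0,\log(n/k)]$ is arbitrary and $k=O(n^\vartheta)$ for some $\vartheta<2\xi/(2\xi+1)$.
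\end{enumerate}
If moreover $c$ is fixed, $(\sqrt k(\hat\gamma_{ij}-\gamma_{ij}))_{i<j}$ converges to the Gaussian limit in Theorem~4.8 of \citet{HS26}.
\end{corollary}

That theorem is stated for $\theta=0$ and $\sqrt k\,q^\xi\to0$, without the logarithm in (b). The proof of their Lemma~A.4, however, applies the second-order bound at $(x,y)/(x\wedge y)$, outside the unit square on which it is assumed. The inequality used there is a condition with $\theta>0$, and is therefore covered by (a). For $\theta=0$ the logarithm is needed, and its power is exact.

\begin{proposition}\label{prop:log}
Fix $d=2$, $\gamma,\xi>0$ and $c\ge0$. Suppose that $\sqrt k\,q^\xi\to0$ and $\sqrt k\,q^\xi(\log n)^{\ell/2}\to\infty$. Then there are $K<\infty$ and a copula in $\mathcal C(\gamma;\xi,0,K)$, not depending on $n$, under which $\sqrt k(\hat\gamma_{12}-\gamma)$ is not tight.
\end{proposition}

\section{Optimality under weak dependence}\label{sec:opt}

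We now ask whether another estimator could cope with weaker dependence. Let $d=2$, and fix $c\ge0$, $\xi>0$, $\theta\in(0,1/2]$ and $K\ge2^\xi+1$. For an arbitrary sequence $\gamma_n>1$, put
\[
\chi_n=\chi(\gamma_n),\qquad
\varepsilon_n=1\wedge\big(n\chi_n^{1+1/\xi}\big)^{-\xi/(2\xi+1)},\qquad
k_n^*=(\chi_nn^{2\xi})^{1/(2\xi+1)} .
\]
Let $\mathcal P_n$ be the set of pairs $(\gamma,C_{12})$ with $\gamma\in[\gamma_n,\gamma_n+1]$ and $C_{12}\in\mathcal C(\gamma;\xi,\theta,K)$.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(i)] There is $\kappa>0$, depending only on $\xi$, such that for every $n$ and every estimator $\tilde\gamma$, even one that uses the true margins,
\[
\sup_{\mathcal P_n}\pr(|\tilde\gamma-\gamma|\ge\kappa\varepsilon_n)\ge1/4 .
\]
\item[(ii)] If $\varepsilon_n\to0$ and $k$ is of exact order $k_n^*$, then $\hat\gamma_{12}-\gamma=O_\pr(\varepsilon_n)$ uniformly over $\mathcal P_n$.
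\item[(iii)] If $k\chi_n\to\infty$ and $k=o(k_n^*)$, then, uniformly over $\mathcal P_n$, $T_{12}\overset d\to\mathcal N(0,1)$ and $\hat\gamma_{12}-\gamma=O_\pr\{(k\chi_n)^{-1/2}\}$. The choice $k=\lfloor n^{\xi/(1+\xi)}\rfloor$ satisfies both conditions whenever $\varepsilon_n\to0$.
\end{enumerate}
\end{theorem}

Thus one choice of $k$, which does not involve $\gamma_n$, makes the clipped estimator consistent and asymptotically normal whenever a uniformly consistent estimator exists. The empirical variogram does not have this property.

\begin{proposition}\label{prop:emp}
Let $\bm X$ be bivariate max-stable \HR{} with $\gamma=\vartheta\log n$, where $2<\vartheta<4$. For fixed $c$ and $k=\lfloor\sqrt n\rfloor$, we have $T_{12}\overset d\to\mathcal N(0,1)$ and $\hat\gamma_{12}-\gamma\to0$ in probability. In contrast, $\hat\gamma^{\rm EMP}=O_\pr(1)$ for every sequence $k\to\infty$ with $k/n\to0$.
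\end{proposition}

The unclipped first-moment estimator discussed in Section~7 of \citet{HS26} fails in this setting too, because it never exceeds $2+2\log(n/k)$.

\section{Concluding remarks}\label{sec:conc}

The results give a theoretical reason for clipping, and they show that for a fixed level the choice of $(\ell,c)$ affects only constants under weak dependence. The optimal threshold $k_n^*$ involves $\chi_n$ only through its order. That order can be estimated from half of the sample by Theorem~\ref{thm:minimax}(iii), after which part (ii) applies conditionally to the other half.

We have not addressed adaptation to $\xi$ or the optimization of the constants over $(\ell,c)$. Nor do we claim that the power of $\log d$ in Theorem~\ref{thm:main}(ii) is the best possible.

\appendix
\section{Lemmas and proofs}\label{sec:app}

When only one pair $(i,j)$ is involved, we drop the subscripts. Integrals against $w(s)\dd s$ without limits run over $(-\infty,c)$. In addition to \eqref{eq:scales}, put
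\begin{gather*}
s_0=c\wedge(\gamma/2),\qquad M=k\beta\lambda,\qquad L=c+1/\eta,\qquad D=(c+\log k)^{\ell-1}\log k,\\
E(s)=\exp(-\kappa_0|s-s_0|/h),
\end{gather*}
where $\kappa_0>0$ is a sufficiently small absolute constant.

We have $z_-\le\sigma/2$, $s_0/\sigma-\sigma/2=-z_-$ and $c-s_0=\sigma z_+$. Mills' ratio gives $\beta\asymp\Phi(-z_-)\asymp\phi(z_-)/(1+z_-)$. Also $2\lambda/3\le h\le\sigma$. If $c\le\gamma/4$ then $h\le4$, and otherwise $h\le2\sqrt c$. Hence $\omega h\lesssim L^\ell$. Finally, $w(s)\le2\omega(1+|s-s_0|/h)$, and for $0<\vartheta\le1$,
\begin{equation}\label{eq:int}
\int E(s)^\vartheta w(s)\dd s\lesssim\vartheta^{-2}\omega h,\qquad
\int\e^{-\vartheta\eta s_-}w(s)\dd s\lesssim\vartheta^{-2}L^\ell .
\end{equation}

\subsection{Lemmas on the model}

\begin{lemma}\label{lem:env}
We have $|f_s|\le1$, $\Lambda f_s=0$, and $b(s)\le G(s)\le2b(s)$ for $s\ge0$.
\begin{enumerate}
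\item[(i)] If $\gamma\le1$, then for all $s$,
\[
a(1-a)+b(1-b)+\sigma b'+\sigma^{-1}\Lambda|f_s|\lesssim\e^{-s^2/(4\gamma)},
\]
where $a$, $b$ and $b'$ are evaluated at $s$.
\item[(ii)] If $\gamma>1$, put $Q(s)=\min\{\beta E(s),\e^s,\beta\e^{s/2}\}$. Then $G(s)\lesssim Q(s)$ for $s\le s_0$, and
\[
\e^sa+b(1-b)+\Lambda|f_s|+\sup_{|u-s|\le1}b'(u)\lesssim Q(s),\qquad s\le c .
\]
\end{enumerate}
In both cases, $\Lambda|f_s|\lesssim\beta\lambda E(s)$ for $s\le c$.
\end{lemma}

\begin{proof}
Write $v=s/\sigma-\sigma/2$, so that $b=\Phi(v)$, $a=\Phi(-v-\sigma)$ and $\e^s\phi(v+\sigma)=\phi(v)$. The nonzero values of $f_s$ are $-a$, $-b$ and $1-a-b=\Phi(v+\sigma)-\Phi(v)>0$. Since $\Lambda f_s=G-\e^sa-b=0$, we get $\Lambda|f_s|=2(1-a-b)G$. Part (i) follows, because $v$ and $v+\sigma$ are then within $1/2$ of $s/\sigma$.

For $s\ge0$ we have $v+\sigma\ge|v|$. As Mills' ratio is decreasing, $\e^sa\le b\wedge(1-b)$, and in particular $G\le2b$.

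Let $\gamma>1$. From $G'=\e^sa=G-b$ we obtain $G(s)=\int_0^\infty b(s+t)\e^{-t}\dd t$. So $G$ is a convolution of log-concave functions and is log-concave. Now $G(s_0)\asymp\beta$, and since $\sigma-z_-\in[\sigma/2,\sigma]$,
\[
G'(s_0)=\e^{s_0}\Phi(z_--\sigma)\asymp\phi(z_-)/\sigma\asymp\beta/h .
\]
The tangent to $\log G$ at $s_0$ gives $G\lesssim\beta E$ on $(-\infty,s_0]$. The first three terms in (ii) are each at most $2G$. If $s_0<s\le c$, then $\beta\ge1/2$ and $h=\sigma$, and these terms are each at most $2(1-b)\le2\exp\{-(s-s_0)^2/(2h^2)\}$.

For the fourth term, note that for every $\gamma>0$ and $t\in\mathbb R$,
\begin{equation}\label{eq:bprime}
b'(s_0+th)\asymp\frac\beta h\exp\Big\{\frac{tz_-}{1+z_-}-\frac{t^2}{2(1+z_-)^2}\Big\}.
\end{equation}
If $z_-\le1$, the exponent is at most $|t|-t^2/8$. If $z_->1$, then $s_0=c$, only $t\le1/h\le3/2$ matters, and the exponent is at most $3-|t|/2$. This proves the bound $\beta E(s)$.

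The other two bounds in $Q$ follow from $G(s)\le\e^s$, from $b'(u)\le\e^u$, from $b'(u)\le\e^{u/2}\phi(\sigma/2)/\sigma\lesssim\beta\e^{u/2}$, and from the convolution formula for $G$. The last assertion follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The order of $e'$ follows from \eqref{eq:eprime} and the relation $z\Phi(z)+\phi(z)\asymp\Phi(z)\{z_++1/(1+z_-)\}$. Minkowski's inequality, Lemma~\ref{lem:env} and \eqref{eq:int} give
\[
\tau\le\int(\Lambda|f_s|)^{1/2}w(s)\dd s\lesssim\omega h\sqrt{\beta\lambda}.
\]

For the lower bound, put $g(s)=(c-s)_+^\ell$. For some finite function $A$,
\[
2\Psi(\e^s,\e^t)=g(s)\I\{t\le0\}+g(t)\I\{s\le0\}+A(s)+A(t).
\]
Take $s\in(s_0-3h,s_0-2h]$ and $t\in(-\lambda,0]$, and form the mixed difference over the four points $\{s,s+h\}\times\{t,t+\lambda\}$. The terms involving $A$ cancel. The second term contributes a nonnegative amount, being a product of two nonincreasing functions. The first contributes $g(s)-g(s+h)\ge h\omega$. So the four values of $\Psi^2$ sum to at least $h^2\omega^2/16$.

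In logarithmic coordinates $\Lambda$ has density $\e^tb'(s-t)$. At all four points the argument of $b'$ is within $5h$ of $s_0$, so this density is $\gtrsim\beta/h$ by \eqref{eq:bprime}. Integration over $(s,t)$ gives $\tau^2\gtrsim h^2\omega^2\cdot(\beta/h)\cdot h\lambda$.
\end{proof}

For $\gamma\le1$ we have $\beta\asymp1$, $h\asymp\sigma$ and $\omega\asymp(c+\sigma)^{\ell-1}$. Hence, for $k\ge3$,
\begin{equation}\label{eq:ktau}
\sqrt k\,\tau\asymp\omega h\sqrt M,\qquad m\lesssim M\le k,\qquad
\text{and}\quad\sqrt k\,\tau\asymp D\sqrt m\ \text{ if }\gamma\le1 .
\end{equation}

\begin{lemma}[Uniform delta method]\label{lem:delta}
Put $\bar S=\sqrt k\{\bar e-e(\gamma)\}/\tau$. There is an absolute constant $\kappa>0$ such that $|\bar S|\le\kappa\sqrt M$ implies $|T+\bar S|\lesssim\bar S^2/\sqrt M$.
\end{lemma}

\begin{proof}
By \eqref{eq:eprime}, $e''=\phi(z)(z+\sigma)/(4\gamma)$ for $\ell=1$. This is $\lesssim\phi(z)/\sigma\asymp\beta/h$ if $z\le0$, and $\lesssim(1+\sigma)/\gamma$ if $z>0$. For $\ell=2$ we have $|e''|=|\Phi(z)-\phi(z)/\sigma|/2\lesssim\beta/\lambda$ and $|e'|\gtrsim h\beta$. In all cases $|e''/e'|\lesssim1/(h\lambda)$.

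If $|\gamma'-\gamma|\le h\lambda/2$, then $\gamma'\asymp\gamma$ and $|\sqrt{\gamma'}-\sigma|\le1/2$. Since $z_-$ is a $1$-Lipschitz function of $\sigma$, the product $h\lambda$ has the same order at $\gamma'$ as at $\gamma$. On this interval we therefore have
\[
|\log\{e'(\gamma')/e'(\gamma)\}|\lesssim|\gamma'-\gamma|/(h\lambda).
\]
The image of the interval under $e$ thus contains a neighborhood of $e(\gamma)$ of radius $\gtrsim|e'(\gamma)|h\lambda\asymp\tau\sqrt{M/k}$. For small $\kappa$ it contains $\bar e$, and $|\hat\gamma-\gamma|/(h\lambda)\lesssim|\bar S|/\sqrt M$. By the mean value theorem, $T=-\bar S\,e'(\gamma)/e'(\gamma')$ for some $\gamma'$ between $\gamma$ and $\hat\gamma$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:cop}
\begin{enumerate}
\item[(i)] If $\bm X$ is bivariate max-stable \HR{} with parameter $\gamma$, then $|C_{12}(u,v)-R(u,v)|\le uv$.
\item[(ii)] For each $\gamma>0$ there is a copula $C_\gamma$ equal to $R$ on $[0,1/2]^2$. It belongs to $\mathcal C(\gamma;\xi,1,2^\xi)$ for all $\xi>0$.
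\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u\le v<1$ and $x=R(-\log(1-u),-\log(1-v))$. Then $C_{12}(u,v)=uv+(1-u)(1-v)(\e^x-1)$. We have $\e^x\le1/(1-u)$ and $R(u,v)\le x\le R(u,v)/(1-v)$. From $x\le\e^x-1\le x\e^x$ and $R(u,v)\le u$ we get $-u^2\le C_{12}-R\le uv$.

(ii) Use the measure $\Lambda$ on $[0,1/2]^2$. On $[0,1/2]\times(1/2,1]$, use the product of the measure with distribution function $u-R(u,1/2)$ and the uniform law on $(1/2,1]$, and proceed symmetrically on the mirror rectangle. Spread the remaining mass $R(1/2,1/2)$ uniformly over $(1/2,1]^2$. The margins are uniform, and $|C_\gamma-R|\le(u\wedge v)\I\{u\vee v>1/2\}$.
\end{proof}

\subsection{Lemmas on the empirical moments}

Throughout this subsection, $k$ exceeds a large absolute constant, $q\le1/2$ and $p^7\le k$. Put $(x_t,y_t)=(U_{ti},U_{tj})/q$, and let $\Lambda_n$ be $1/q$ times the law of this point. The measure $\Lambda_n$ has Lebesgue margins on $[0,1/q]$ and distribution function $R_n(x,y)=C_{ij}(qx,qy)/q$. We write $\Delta=k(R_n-R)$ and
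\[
H(x)=x+px^{1/p},\qquad x\ge0 .
\]
The function $H$ is increasing and subadditive, and $\sqrt{px}\le H(x)$. Since $|f_s|$ is a linear combination of the same three indicators as $f_s$, the first with coefficient $1-2a-2b\in[-1,1]$,
\begin{equation}\label{eq:absf}
k\Lambda_nf_s=\Delta(\e^s,1),\qquad
k\Lambda_n|f_s|\le k\Lambda|f_s|+|\Delta(\e^s,1)|,\qquad\Lambda_n|f_s|\le3\e^s .
\end{equation}

\begin{lemma}\label{lem:max}
Let $0\le F\le3$ be measurable and $\mu=k\Lambda_nF$. Then $\|\sum_tF(x_t,y_t)\|_p\lesssim H(\mu)$. If $\mathcal G$ is a pointwise measurable VC-subgraph class with envelope $F$ and index bounded by an absolute constant, then
\[
\Big\|\sup_{g\in\mathcal G}\Big|\sum_tg(x_t,y_t)-k\Lambda_ng\Big|\Big\|_p\lesssim\sqrt{p\mu}+p\mu^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_tF(x_t,y_t)$. By independence, $\E Y^p\le\mu\E(Y+3)^{p-1}\le\mu(\|Y\|_p+3)^{p-1}$. If $\|Y\|_p\ge3p$, this gives $\|Y\|_p\le\e\mu$. Otherwise it gives $\|Y\|_p\le(3p+3)\mu^{1/p}$.

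The supremum is at most $Y+\mu$, which suffices if $\mu\le1$. For $\mu>1$, symmetrize. The covering numbers of $\mathcal G$ in any $L^2$ norm, at radius $\varepsilon$ times the norm of $F$, are bounded by a fixed polynomial in $1/\varepsilon$ \citep[Theorem~2.6.7]{VW96}. By chaining, as in the proof of their Theorem~2.14.1, the Rademacher supremum has conditional sub-Gaussian norm $\lesssim(\sum_tF(x_t,y_t)^2)^{1/2}\lesssim\sqrt Y$. Its $L^p$ norm is therefore $\lesssim\sqrt{p\|Y\|_p}\lesssim\sqrt{p\mu}+p\mu^{1/p}$.
\end{proof}

For $s<\log(1/q)$, let $r(s)=\lfloor(k+q)\e^s\rfloor$ and $N(s)=\#\{t:r_{ti}\le r(s),\,r_{tj}\le k\}$. Then $r(0)=k$, $r(s)\le n$, $|r(s)-k\e^s|\le1\wedge k\e^s$ and $k\hat e_{ij}=\int N(s)w(s)\dd s$. Our aim is to bound
\begin{equation}\label{eq:rem}
\mathcal R:=k\{\hat e_{ij}-e(\gamma)\}-\sum_t\psi(x_t,y_t)
=\int\Big\{N(s)-kG(s)-\sum_tf_s(x_t,y_t)\Big\}w(s)\dd s .
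\end{equation}
Put
\[
P=p+\log k,\qquad\delta=5\sqrt{P/k},\qquad\delta_s=\delta\e^{s_-/2},\qquad s_*=\log(64\delta^2).
\]
Then $-\log k\le s_*\le-\frac12\log(2k)$, and $\delta_s\le1/8$ for $s\ge s_*$. Let $I_s=[\e^{s-\delta_s},\e^{s+\delta_s}]\cap[0,1/q]$. Denote the order statistics of the $i$th margin by $U_{(r),i}$. Let $\Omega$ be the event that $U_{(r(s)),i}/q\in I_s$ for all $i\le d$ and all $s\in[s_*,\log(1/q))$.

For $s\ge s_*$, let $\epsilon(s)$ be the oscillation of $\Delta$ on $I_s\times I_0$. For $s<s_*$, let
\[
\epsilon(s)=|\Delta(\e^s,1)|+|\Delta(2\e^{s_*},2)|\,\I\{s\ge-\log(2k)\}.
\]
For all $s<c$ we have $\epsilon(s)\lesssim k\alpha\e^{-\eta s_-/2}$. Hence, by \eqref{eq:int},
\begin{equation}\label{eq:Xi}
\Xi:=\int H(\epsilon(s))w(s)\dd s\lesssim B\sqrt k\,\tau .
\end{equation}

\begin{lemma}[Pointwise linearization]\label{lem:point}
We have $\pr(\Omega)\ge1-3k^{-2}$. For $s_*\le s<c$, put
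\[
J(s)=3\delta_s\{b(s+2\delta_s)-b(s-2\delta_s)\},\qquad
\mu(s)=k\delta_s\{\e^sa(1-a)+b(1-b)\}+kJ(s).
\]
On $\Omega$,
\[
N(s)-kG(s)-\sum_tf_s(x_t,y_t)=a(s)\{r(s)-k\e^s\}-k\hat\Theta(s)+\rho(s),
\]
where $0\le\hat\Theta(s)\le J(s)$ and $\|\rho(s)\I_\Omega\|_p\lesssim\sqrt{p\mu(s)}+p\mu(s)^{1/p}+H(\epsilon(s))$.
\end{lemma}

\begin{proof}
Chernoff's binomial bound gives $\pr\{|\log(nU_{(r),i}/r)|>u\}\le2\e^{-ru^2/3}$ for $0<u\le1$. Take $u=3\sqrt{P/(r\wedge k)}$ and sum over $r\ge9P$ and $i\le d$. The total is at most $3dk\e^{-3P}\le3k^{-2}$. Since $k\e^s\ge1600P$ and $|r(s)-k\e^s|\le1$ for $s\ge s_*$, the bound on $\pr(\Omega)$ follows.

Fix $s$ and write $a=a(s)$, $b=b(s)$. For $(x',y')\in I_s\times I_0$, define
\[
g_{x',y'}(x,y)=(\I\{x\le x'\}-b)(\I\{y\le y'\}-a)-ab,\qquad
\Theta(x',y')=ax'+by'-R(x',y').
\]
Then $g_{\e^s,1}=f_s$ and $k\Lambda_ng_{x',y'}=\Delta(x',y')-k\Theta(x',y')$. With $s'=\log(x'/y')$, the identity $a'(u)=-\e^{-u}b'(u)$ gives
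\[
\Theta(x',y')=y'\int_s^{s'}(\e^{s'-u}-1)b'(u)\dd u\in[0,J(s)],
\]
because $|s'-s|\le2\delta_s\le1/4$. So the oscillation of $k\Lambda_ng_{x',y'}$ on $I_s\times I_0$ is at most $kJ(s)+\epsilon(s)$.

The functions $g_{x',y'}-f_s$ have the envelope
\[
F=\I\{x\in I_s\}|\I\{y\le1\}-a|+\I\{y\in I_0\}|\I\{x\le\e^s\}-b|+\I\{x\in I_s,y\in I_0\}.
\]
For $\iota\in\{0,1\}$ we have $|\iota-a|=2a(1-a)+(1-2a)(\iota-a)$. The $\Lambda_n$-integral of $\I\{x\in I_s\}(\I\{y\le1\}-a)$ is an increment of $\Lambda_ng_{x',1}$ over $I_s$. The second term of $F$ is treated in the same way. The integral of the third term is the mixed difference of $\Lambda_ng_{x',y'}$ over $I_s\times I_0$. Consequently $k\Lambda_nF\lesssim\mu(s)+\epsilon(s)$. On any $\nu$ points the class has at most $(\nu+1)^2$ distinct restrictions, so Lemma~\ref{lem:max} applies to it.

On $\Omega$, the point $(\hat x,\hat y)=(U_{(r(s)),i},U_{(k),j})/q$ lies in $I_s\times I_0$, and
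\[
\sum_tg_{\hat x,\hat y}(x_t,y_t)=N(s)-ar(s)-bk=N(s)-kG(s)-a\{r(s)-k\e^s\}.
\]
Put $\hat\Theta(s)=\Theta(\hat x,\hat y)$. Then $\rho(s)$ is the centered empirical process at $g_{\hat x,\hat y}-f_s$, plus $\Delta(\hat x,\hat y)-\Delta(\e^s,1)$. Lemma~\ref{lem:max} gives the stated bound.
\end{proof}

\begin{lemma}[Integrated remainder]\label{lem:rem}
\begin{enumerate}
\item[(i)] If $\gamma>1$ and $M\ge1$, then
\[
\|\mathcal R\I_\Omega\|_p\lesssim\sqrt k\,\tau\big\{(P^3/k)^{1/4}(\log k)^2+p^3M^{1/p-1/2}\big\}+\Xi .
\]
\item[(ii)] If $\gamma\le1$, put $\bar\sigma=\sigma\vee\delta$. On $\Omega$ we can write $\mathcal R=\mathcal R_1-\mathcal R_2$, where $|\mathcal R_2|\lesssim pD$ and
\[
\|\mathcal R_1\I_\Omega\|_p\lesssim\bar\sigma(c+\bar\sigma)^{\ell-1}\big\{\sqrt{pk\delta}+p^3(k\delta)^{1/p}\big\}+\Xi .
\]
If $p\le\log k$, then also $\mathcal R_2\gtrsim D$ on $\Omega$.
\end{enumerate}
\end{lemma}

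\begin{proof}
We apply Minkowski's inequality to \eqref{eq:rem}. The terms $H(\epsilon(s))$ integrate to $\Xi$ and are not mentioned again.

(i) Put $\varrho=(P^3/k)^{1/4}$. For $s\ge s_*$, Lemma~\ref{lem:env} gives
\[
\mu(s)\lesssim k\delta_sQ(s),\qquad a(s)|r(s)-k\e^s|+kJ(s)\lesssim P\e^{s_-}Q(s).
\]
On $[0,c)$ we use $Q\le\beta E$. There $\sqrt{p\mu}+PQ$ integrates against $w$ to $\lesssim(\sqrt{p\delta M}+P\beta)\omega h\lesssim\varrho\sqrt M\omega h$.

On $[s_*,0]$ we use $Q\le\beta\e^{s/2}$ and the geometric mean $Q\le\sqrt\beta\,\e^{3s/4}$. They give $\sqrt{p\mu(s)}+P\e^{-s}Q(s)\lesssim\varrho\sqrt M$. The integral over this range is $\lesssim\varrho\sqrt MD$.

For $s<s_*$ we bound the three terms in \eqref{eq:rem} separately. We have $N(s)=0$ if $s<-\log(2k)$, and $N(s)\le\#\{t:x_t\le2\e^{s_*},y_t\le2\}$ on $\Omega$. By Lemma~\ref{lem:max} and \eqref{eq:absf}, the $L^p$ norm of the integrand on $\Omega$ is
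\[
\lesssim H(kQ(s))+H(kQ(s_*))\I\{s\ge-\log(2k)\}+H(\epsilon(s)).
\]
As $kQ(s)\lesssim\varrho\sqrt M\e^{3(s-s_*)/4}$, the linear parts of the first two terms integrate to $\lesssim\varrho\sqrt MD$.

It remains to integrate the terms of the form $p(\cdot)^{1/p}$. For $-\log(2k)\le s<s_*$ we have $E(s_*)\le E(s)^{1/2}$. So in all three ranges these terms are $\lesssim pM^{1/p}E(s)^{1/(2p)}$, and they contribute $\lesssim p^3M^{1/p}\omega h$.

Finally, $1/k\le\beta\le\e^{-z_-^2/2}$ gives $\gamma=h^2(1+z_-)^2\lesssim h^2\log k$. Since $c\le\sigma z_++\gamma/2$ and $h\ge2/3$, we get $D\lesssim\omega h(\log k)^2$. Now use \eqref{eq:ktau}.

(ii) Define
\begin{align*}
\mathcal R_1&=\int_{s_*}^c\rho\,w\dd s-\int_{-\infty}^{s_*}\sum_tf_s(x_t,y_t)\,w\dd s,\\
\mathcal R_2&=\int a\,(k\e^s-r)\,w\dd s+\int_{s_*}^ck\hat\Theta\,w\dd s+\int_{-\infty}^{s_*}(ar+bk-N)\,w\dd s .
\end{align*}
For $s\ge s_*$ we have $2\delta_s\le4\delta+|s|/4$, as is seen by distinguishing $s\ge-1$ and $s<-1$. Lemma~\ref{lem:env}(i) then gives
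\[
b(s+2\delta_s)-b(s-2\delta_s)\lesssim\{1\wedge(\delta_s/\sigma)\}\bar E(s)^2\le(\delta_s/\bar\sigma)\bar E(s)^2,
\]
where $\bar E(s)=\exp(-\kappa_1s^2/\bar\sigma^2)$ and $\kappa_1>0$ is a small absolute constant. Since $\bar\sigma\le1$, one factor $\bar E$ absorbs $\e^{|s|}$. Hence
\[
kJ(s)\lesssim(P/\bar\sigma)\bar E(s),\qquad\mu(s)\lesssim k\delta\bar E(s).
\]
For $s<s_*$ we have $k\Lambda|f_s|\lesssim k\e^{-s^2/(4\gamma)}\lesssim\bar E(s)$, because $|s|\ge\frac12\log k$. Moreover $\int\bar E^\vartheta w\dd s\lesssim\vartheta^{-1}\bar\sigma(c+\bar\sigma)^{\ell-1}$ for $0<\vartheta\le1$. The bound on $\mathcal R_1$ now follows from Lemmas~\ref{lem:max} and~\ref{lem:point} and from \eqref{eq:absf}.

Consider $\mathcal R_2$. Its first integral is $O(D)$, since $|k\e^s-r|\le1\wedge k\e^s$ and $a(s)\le\e^{-s^2/2}$ for $s\ge0$. The second is nonnegative and $\lesssim P(c+1)^{\ell-1}$. In the third,
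\[
-2(1-a)k\e^s\le-(1-a)r\le ar+bk-N\le3k\e^s,
\]
and $\int_{-\infty}^{s_*}k\e^sw\dd s\lesssim P(c+\log k)^{\ell-1}$. Hence $|\mathcal R_2|\lesssim pD$.

Now let $p\le\log k$. As $1-a(s)\le\Phi(s_*+1/2)$ for $s<s_*$, the third integral is at least $-o(D)$ as $k\to\infty$. In the first, $k\e^s-r={\rm frac}((k+q)\e^s)-q\e^s$, where frac is the fractional part, and $\int a\,q\e^sw\dd s\lesssim(c+1)^{\ell-1}=o(D)$. On the range $1\le(k+q)\e^s\le\sqrt k$ we have $a\ge\Phi(-1/2)$ and $w\ge(c+\frac12\log k)^{\ell-1}$. Since $\int_1^{\sqrt k}{\rm frac}(y)\,y^{-1}\dd y\gtrsim\log k$, we conclude that $\mathcal R_2\gtrsim D$.
\end{proof}

\begin{lemma}[Moments of the linear term]\label{lem:mom}
The variable $\zeta=\zeta_{1,ij}$ satisfies
\begin{gather*}
n|\E\zeta|\lesssim B,\qquad|n\E\zeta^2-1|\lesssim B^2/p^3,\\
(n\E|\zeta|^3)^{1/3}\lesssim M^{-1/6}+B/p^2,\qquad(n\E|\zeta|^p)^{1/p}\lesssim p^2M^{1/p-1/2}+B/p .
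\end{gather*}
\end{lemma}

\begin{proof}
For $1\le\nu\le p$ and $x\ge0$ we have $x^{1/\nu}\le p^{-3+3/\nu}(x+p^3x^{1/p})$. This is trivial for $x\le1$, and follows from the weighted arithmetic--geometric mean inequality for $x>1$. Hence
\begin{equation}\label{eq:amgm}
L^\ell(k\alpha)^{1/\nu}\le p^{-3+3/\nu}B\sqrt k\,\tau .
\end{equation}
The first bound follows from \eqref{eq:absf} and \eqref{eq:int}. By Minkowski's inequality, Lemma~\ref{lem:env} and \eqref{eq:absf},
\[
(k\Lambda_n|\Psi|^\nu)^{1/\nu}\lesssim\int\{ME(s)+k\alpha\e^{-\eta s_-}\}^{1/\nu}w(s)\dd s
\lesssim\nu^2\{M^{1/\nu}\omega h+L^\ell(k\alpha)^{1/\nu}\}.
\]
With \eqref{eq:ktau} and \eqref{eq:amgm}, this gives the last two bounds.

For the second moment, expand $f_s(x,y)f_u(x,y)$ and $f_s(x,y)f_u(y,x)$ into nine terms each. Every term is a coefficient of modulus at most one times an indicator $\I\{x\le x',y\le y'\}$. If $x'$ or $y'$ is infinite, its integrals under $\Lambda_n$ and $\Lambda$ agree. If both are finite and $x'\wedge y'\le2$, the integrals of the indicator differ by at most $\alpha(x'\wedge y')^\eta$. The only other possibility is the term $a(s)a(u)\I\{x\le\e^s,y\le\e^u\}$, whose integrals then differ by at most $\alpha$, by the definition of $\varpi$.

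Each term has either $x'\le\e^s$ or a factor $b(s)\le\e^s$, and the analogous statement holds for $u$. So every difference is $\lesssim\alpha\e^{-\eta(s_-\vee u_-)}\le\alpha\e^{-\eta(s_-+u_-)/2}$. The same holds with $x$ and $y$ interchanged. Integrating gives $|\Lambda_n\Psi^2-\tau^2|\lesssim\alpha L^{2\ell}$, and \eqref{eq:amgm} with $\nu=2$ completes the proof.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:clt}}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
The difference to be bounded is $n\E\zeta$ plus the average of $\mathcal R/(\sqrt k\,\tau)$ over the two orders of the pair. There are at most $\e^p$ ordered pairs, so the $L^p$ norm of a maximum over pairs is at most $\e$ times the largest $L^p$ norm. By \eqref{eq:Xi} and Lemma~\ref{lem:mom}, it suffices to show that the terms other than $\Xi$ in Lemma~\ref{lem:rem} are $o(p^{-1/2}\sqrt k\,\tau)$, uniformly over pairs.

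We have $P\lesssim k^{1/7}$, so $\sqrt p\,(P^3/k)^{1/4}(\log k)^2\to0$. Since $p\ge3$ and $M/p^7\to\infty$,
\begin{equation}\label{eq:p7}
p^{7/2}M^{1/p-1/2}=p^{7/p}(M/p^7)^{1/p-1/2}\lesssim(M/p^7)^{-1/6}\to0 .
\end{equation}
This settles the case $\gamma>1$.

If $\gamma\le1$, then $k\sigma^3\ge m\ge p^7$ eventually. Hence $p^2\delta/\sigma\le\delta k^{1/3}\to0$, and so $\bar\sigma=\sigma$ and $k\delta\lesssim M$. After multiplication by $\sqrt p/(\sqrt k\,\tau)$, the three terms in Lemma~\ref{lem:rem}(ii) are at most of orders $(p^2\delta/\sigma)^{1/2}$, $p^{7/2}M^{1/p-1/2}$ and $p^{3/2}m^{-1/2}$. All three tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Here $p$ is fixed. By Lemma~\ref{lem:mom}, ${\rm var}(S)\to1$. If $M\to\infty$, Lyapunov's theorem gives $S\overset d\to\mathcal N(0,1)$. If $m\to\infty$, the proof of Proposition~\ref{prop:lin}, applied to this pair alone, gives $\bar S=S+o_\pr(1)$. Lemma~\ref{lem:delta} then gives $T\overset d\to\mathcal N(0,1)$.

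Suppose that $m\not\to\infty$. Pass to a subsequence along which $m\to m_0\in[0,\infty)$ and one of the following two cases holds throughout.

\emph{Case $\gamma>1$.} Then $M=m$ is bounded, and $k\alpha\le B\sqrt k\,\tau/L^\ell\lesssim B\sqrt M\to0$. The expected number of points $(x_t,y_t)$ in the union of $[0,2\e^c]\times[0,2]$ and its mirror image is at most $4kG(c)+4k\alpha\le8M+4k\alpha$. So the probability that this union contains no point is bounded away from zero. On the intersection of that event with $\Omega$, we have $\bar e=0$ and $\hat\gamma=\infty$. Thus $T$ is not tight.

\emph{Case $\gamma\le1$.} By \eqref{eq:ktau}, $\sqrt k\,\tau=O(D)$, so $\Xi=o(D)$. We claim that $\bar\sigma(c+\bar\sigma)^{\ell-1}\sqrt{k\delta}=o(D)$. If $\sigma\le k^{-2/5}$, this follows from $\bar\sigma\le k^{-2/5}$ and $k\delta=O(\sqrt{k\log k})$. Otherwise the expression is of order $\sqrt{\delta/\sigma}\,\sqrt k\,\tau=o(D)$. So $\mathcal R_1=o_\pr(D)$ in Lemma~\ref{lem:rem}(ii), whereas $\mathcal R_2\gtrsim D$. For some $\kappa>0$, we therefore have
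\[
\bar S\le S-\kappa m^{-1/2}
\]
with probability tending to one. Note that $\{T>0\}=\{\bar S<0\}$. If $m_0=0$, Chebyshev's inequality gives $\pr(T>0)\to1$. If $m_0>0$, then $M\gtrsim m(\log k)^2\to\infty$, and $\liminf\pr(T>0)\ge\Phi(\kappa m_0^{-1/2})>1/2$. In neither case can $T$ converge to $\mathcal N(0,1)$.

(ii) We use Theorem~2.1 of \citet{CCK17}, which after rescaling reads as follows. Let $\bm Y_1,\dots,\bm Y_n$, $n\ge4$, be independent and identically distributed centered vectors in $\mathbb R^{d'}$, $d'\ge3$, with $n\E Y_{1l}^2=1$ for all $l$. Let $\bm Y'$ be centered Gaussian with the covariance of $\bm Y_1$. For any $A\ge\max_ln\E|Y_{1l}|^3$, the distance over hyperrectangles between the laws of $\sum_t\bm Y_t$ and $\sqrt n\,\bm Y'$ is
\begin{equation}\label{eq:cck}
\lesssim(A^2\log^7d')^{1/6}+\frac nA\sum_{\bm Y\in\{\bm Y_1,\bm Y'\}}\E\big[|\bm Y|_\infty^3\I\{|\bm Y|_\infty>u\}\big],
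\end{equation}
where $u$ is an absolute constant times $(A/\log d')^{1/3}$.

Apply this to the variables $(\zeta_{t,ij}-\E\zeta_{t,ij})/{\rm var}(S_{ij})^{1/2}$, repeating coordinates so that $d'=d^2$. By Lemma~\ref{lem:mom} and \eqref{eq:p7}, ${\rm var}(S_{ij})=1+o(p^{-3})$ uniformly, and
\[
\max_ln\E|Y_{1l}|^3=o(p^{-7/2}),\qquad(n\E|\bm Y_1|_\infty^p)^{1/p}=o(p^{-3/2}).
\]
Likewise $(n\E|\bm Y'|_\infty^p)^{1/p}\lesssim\sqrt p\,n^{1/p-1/2}=o(p^{-3/2})$. Take $A=\vartheta p^{-7/2}$ with a small fixed $\vartheta>0$. Then $u\asymp\vartheta^{1/3}p^{-3/2}$ and $u^3\lesssim A$. The second term of \eqref{eq:cck} is $\lesssim\sum_{\bm Y}n\E|\bm Y|_\infty^p/u^p\to0$, and the first is $\lesssim\vartheta^{1/3}$. As $\vartheta$ is arbitrary, the standardized vector $(S_{ij})$ is approximated by $\bm Z$ over hyperrectangles.

In particular $\max|S_{ij}|=O_\pr(\sqrt p)$. Since $p/\sqrt M=o(p^{-1/2})$ uniformly, Proposition~\ref{prop:lin} and Lemma~\ref{lem:delta} give
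\[
\max_{i<j}\big|T_{ij}+S_{ij}/{\rm var}(S_{ij})^{1/2}\big|=o_\pr(p^{-1/2}).
\]
By Nazarov's inequality \citep[Lemma~A.1]{CCK17}, moving all faces of a hyperrectangle by $\varepsilon$ changes its probability under $\bm Z$ by $\lesssim\varepsilon\sqrt p$. As $\bm Z$ is symmetric, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Constants may depend on the fixed law, and on the bound for $c$ in (a) and (b). Uniformly in $c$, we have $m\gtrsim k/(\log k)^4$ and $\tau\gtrsim1$. Hence $B\lesssim L^\ell(\sqrt k\,\alpha+\alpha^{1/p})$, and it remains to bound $\alpha$. In case (a), take $\eta=\theta$, which gives $\alpha\lesssim q^\xi$.

For $\theta=0$ we extend the second-order bound by monotonicity, in the spirit of \citet[Proposition~S3]{ELV21}. Put $t=\gamma/2+\{2\gamma\xi\log(1/q)\}^{1/2}$, so that $x-R(x,x\e^t)\le x\{1-b(t)\}\le xq^\xi$. Both $x-R(x,y)$ and $x-R_n(x,y)$ are nonnegative and nonincreasing in $y$. Therefore
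\[
|R_n(x,y)-R(x,y)|\le q^\xi\{x+K(y\wedge x\e^t)^{1+\xi}\},\qquad x\le y\le1/q,
\]
and symmetrically for $y\le x$. In case (b), take $\eta=1/t$. Then $\alpha\lesssim q^\xi$ and $L\lesssim\{\log(1/q)\}^{1/2}$. In case (c), take $\eta=1$. Since $a(\log x)$ decays faster than any power of $x$, we get $\alpha\le q^{\xi-o(1)}$, while $L\le1+\log n$. In all cases $B\to0$.

Let $c$ be fixed. By the domain of attraction condition, $q^{-1}$ times the covariance of $f_{s,ij}(U_{1i}/q,U_{1j}/q)$ and $f_{u,i'j'}(U_{1i'}/q,U_{1j'}/q)$ converges. The limit is the covariance of the limiting tail copula processes of the two pairs at $(\e^s,1)$ and $(\e^u,1)$. By \eqref{eq:absf}, the sequence is dominated by $3\e^{(s+u)/2}$. Integrating against $w(s)w(u)$ and substituting $x=\e^s$ gives the covariance of the limit in \citet{HS26}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Constants may depend on $\gamma$, $\xi$ and $c$. The hypotheses imply $\log k\asymp\log(1/q)\asymp\log n$. Put $t=\{\gamma\xi\log(1/q)/2\}^{1/2}$ and
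\[
A_n(u,v)=q^{1+\xi}\,\big(1-{\rm dist}(\log(u/q),[-t,0])\big)_+\,\big(1-|\log(v/q)|\big)_+ .
\]
On the support of $A_n$ we have $|\partial_u\partial_vA_n|\le\e\,q^\xi/u$ and $|\log(u/v)|\le t+2$. So there $\pi_\gamma(u,v)\gtrsim\e^{-(t+2)^2/\gamma}/u=q^{\xi/2+o(1)}/u$.

Choose a subsequence $(n_l)$ with $n_1$ large and with each value of $q$ at most $\e^{-c-3}$ times the previous one. The functions $A_{n_l}$ have disjoint supports in $(0,1/2)^2$, and $C=C_\gamma+\sum_lA_{n_l}$ is a copula. Since $0\le A_n(u,v)\le(\e v)^{1+\xi}$, it satisfies \eqref{eq:so} with $\theta=0$.

Let $n=n_l$. At points of $[0,2\e^cq]^2$ with one coordinate in $[q/2,2q]$, all perturbations other than $A_n$ vanish. For either order of the pair, it follows that $\epsilon(s)=0$ if $s<-t-2$, and that $\epsilon(s)\lesssim kq^\xi\delta_s\le k^{o(1)}$ otherwise. Thus $\Xi\le k^{o(1)}$, and Lemma~\ref{lem:rem} gives $\mathcal R=o_\pr(\sqrt k)$.

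By \eqref{eq:absf}, the sum $\sum_{t'=1}^n\Psi(x_{t'},y_{t'})$ has variance $O(k)$, and its mean is
\[
\frac12\int\{\Delta(\e^s,1)+\Delta(1,\e^s)\}w(s)\dd s\ge\frac12kq^\xi t^\ell .
\]
This is of larger order than $\sqrt k$. Hence $\sqrt k\{\bar e-e(\gamma)\}\to\infty$ in probability along the subsequence. As $e$ is differentiable at $\gamma$, the sequence $\sqrt k(\hat\gamma-\gamma)$ cannot be tight.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(ii) and (iii). Constants may depend on $c,\xi,\theta,K$. It suffices to consider an arbitrary sequence of elements of $\mathcal P_n$. We have $\chi(\gamma)/2\le\beta\le G(c)\le\e^c\chi(\gamma)$ and $\chi(\gamma)\asymp\chi_n$, while $h\asymp\omega\asymp1$. Therefore $m\asymp k\tau^2\asymp k\chi_n$ and $\varsigma\asymp\chi_n^{-1/2}$. With $\eta=\theta$ we have $\alpha\lesssim q^\xi$, so
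\[
k\alpha/\sqrt{k\chi_n}\lesssim(k/k_n^*)^{\xi+1/2}.
\]
If $k\chi_n\to\infty$, this gives $B=O(1)$ for $k=O(k_n^*)$, and $B\to0$ for $k=o(k_n^*)$. The limit statements in (iii) now follow from Theorem~\ref{thm:main}.

If $\varepsilon_n\to0$, then $k_n^*\chi_n=\varepsilon_n^{-2}$ eventually. In the setting of (ii), Proposition~\ref{prop:lin} and Lemmas~\ref{lem:mom} and~\ref{lem:delta} thus give $T=O_\pr(1)$, which is the claim. Finally, for $k=\lfloor n^{\xi/(1+\xi)}\rfloor$ we have $k\chi_n\asymp(n\chi_n^{1+1/\xi})^{\xi/(1+\xi)}\to\infty$ and $(k/k_n^*)^{2\xi+1}\asymp1/(k\chi_n)\to0$.

(i) We use Le Cam's two-point method. Put $\gamma=\gamma_n$, $\chi=\chi_n$, $\varepsilon=2\kappa\varepsilon_n\le1/2$ and $\gamma'=\gamma+\varepsilon$. By \eqref{eq:dens}, for $g\in[\gamma,\gamma']$,
\begin{equation}\label{eq:pig}
\pi_g(u,v)\asymp\chi\,(uv)^{-1/2}\exp\{-\log^2(u/v)/(2g)\}.
\end{equation}
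So, for an absolute constant $A$,
\[
W(u,v):=R(u,v;\gamma)-R(u,v;\gamma')=\frac{uv}2\int_\gamma^{\gamma'}\pi_g(u,v)\dd g\in[0,A\varepsilon\chi\sqrt{uv}].
\]
Let $t=(A\varepsilon\chi)^{1/\xi}$, which is at most $1/4$ for small $\kappa$. Put $\varphi(u)=1\wedge(2-u/t)_+$ and
\[
C'(u,v)=C_\gamma(u,v)-W(u\wedge t,v\wedge t)\varphi(u)\varphi(v).
\]

\emph{The function $C'$ is a copula.} It has uniform margins, and it agrees with $C_\gamma$ outside $[0,2t]^2$. Its density on $(0,t)^2$ is $\pi_{\gamma'}$. On $(t,2t)^2$ the density is $\pi_\gamma-W(t,t)/t^2=\pi_\gamma\{1-O(\varepsilon)\}$, which is positive for small $\kappa$. On $(0,t)\times(t,2t)$ it is $\pi_\gamma(u,v)+\Pi(u)$, where, with $s=\log(t/u)>0$,
\[
\Pi(u)=\frac{\partial_uW(u,t)}t=\frac12\int_\gamma^{\gamma'}\Big(\frac12+\frac sg\Big)\pi_g(u,t)\dd g\ge0 .
\]
The mirror rectangle is symmetric.

\emph{Both hypotheses lie in $\mathcal P_n$.} The function $W(u,v)-W(u\wedge t,v\wedge t)\varphi(u)\varphi(v)$ vanishes if $u\vee v\le t$. Elsewhere its modulus is at most $t^\xi\sqrt{uv}\le(u\vee v)^\xi\sqrt{uv}$. With Lemma~\ref{lem:cop}(ii), this gives $C'\in\mathcal C(\gamma';\xi,1/2,2^\xi+1)$. Hence $(\gamma,C_\gamma)$ and $(\gamma',C')$ belong to $\mathcal P_n$.

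\emph{The hypotheses are close.} Let $\mathcal H^2$ be the integral of the squared difference of the square roots of the two densities. On $(0,t)^2$, we have $|\partial_g\log\pi_g|\le1+\log^2(u/v)$. By \eqref{eq:pig}, this square contributes
\[
\lesssim\varepsilon^2\chi\int_0^t\!\!\int_0^t\{1+\log^2(u/v)\}^2(uv)^{-1/2}\dd u\dd v\lesssim\varepsilon^2\chi t .
\]
The square $(t,2t)^2$ contributes $\lesssim\varepsilon^2\chi t$ as well. On $(0,t)\times(t,2t)$, since $\gamma'\le3\gamma/2$, the integrand is at most
\[
\frac{\Pi(u)^2}{\pi_\gamma(u,v)}\lesssim\frac{\varepsilon^2\chi(1+s)^2}{\sqrt{ut}}
\exp\Big\{\frac{(s+\log2)^2}{2\gamma}-\frac{2s^2}{3\gamma}\Big\}
\lesssim\frac{\varepsilon^2\chi(1+s)^2}{\sqrt{ut}},
\]
which again integrates to $\lesssim\varepsilon^2\chi t$. Altogether,
\[
n\mathcal H^2\lesssim A^{1/\xi}\varepsilon^{2+1/\xi}n\chi^{1+1/\xi}\le A^{1/\xi}(2\kappa)^{2+1/\xi}.
\]
For small $\kappa$, the total variation distance between the laws of the two samples is at most $\sqrt{n\mathcal H^2}\le1/2$. No estimate is within distance less than $\varepsilon/2=\kappa\varepsilon_n$ of both $\gamma$ and $\gamma'$. So the two error probabilities sum to at least $1/2$.
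\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:emp}]
We have $n\chi(\gamma)^2=n^{1-\vartheta/4+o(1)}\to\infty$. The assertions on $\hat\gamma_{12}$ follow from Lemma~\ref{lem:cop}(i) and Theorem~\ref{thm:minimax}(iii) with $\xi=1$.

A sample variance is invariant under shifts, and $k^{-1}\sum_{r\le k}\log^2(k/r)\le2$. By symmetry, it therefore suffices to show that
\[
\frac1k\sum_t\log^2(n/r_{t1})\I\{r_{t2}\le k\}=O_\pr(1).
\]
For $A>1$, Chernoff's bound gives $\pr(nU_{(r),i}>Ar)\le\e^{-r(A-1-\log A)}$. So for large fixed $A$, with probability close to one uniformly in $n$, we have $nU_{ti}\le Ar_{ti}$ for all $t$ and $i$. On this event $n/r_{t1}\le A/U_{t1}$, and $r_{t2}\le k$ implies $U_{t2}\le v:=Aq$. It is thus enough to bound
\[
\frac1v\E\big[\log^2(1/U_{11})\I\{U_{12}\le v\}\big]
=\int_0^1\frac{C_{12}(u,v)}{v}\,\frac{2\log(1/u)}u\dd u .
\]
By Lemma~\ref{lem:cop}(i) and $v\ge1/n$, this is at most $2+\int_{-\infty}^{\log n}2(\log n-s)G(s)\dd s$. Apply Lemma~\ref{lem:env}(ii) and \eqref{eq:int} with $\ell=2$ and $c=\log n<\gamma/2$. They bound the last integral by a multiple of $\gamma\,\Phi\{(1-\vartheta/2)\sqrt{(\log n)/\vartheta}\}$, which tends to zero because $\vartheta>2$.
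\end{proof}

\end{document}
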